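# Cost controllability suffices: Data-driven input/output MPC for analytic systems on compact invariant sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model predictive control (MPC) without terminal conditions for unknown real-analytic plants that evolve on a compact invariant set and whose state is never measured. We assume neither observability, nor detectability, nor that an input/output model exists. We prove that some output feedback exponentially stabilizes the inputs and outputs if and only if the plant is cost controllable. In that case, MPC with a learned input/output model achieves this, provided that horizon, lag and data set are large enough and the input is rounded to a fine, generically shifted grid. The closed loop has a linear gain from sensor and actuator errors. Without such errors, its cost after a finite transient is close to that of optimal state feedback. The model is obtained, almost surely, by kernel regression from independent experiments that cover the invariant set. The records may carry additive noise of any known distribution. The required lag, resolution and sample size are not quantified. The equivalence fails for $C^\infty$ plants.

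## I. Introduction

Stability of MPC without terminal conditions rests on a long horizon and on a bound for the optimal cost, known as cost controllability [2], [3]. Stage costs that weight only inputs and outputs are handled by adding a storage function [2], [4]. If the prediction model is learned, exponential stability survives errors that are proportional to the distance from the set point [5], [6], even uniformly in the horizon [7]. These results use state measurements.

Bold, Schimperna, Worthmann and Köhler [1] proved the corresponding result for input/output data. They assume that the plant is a cost controllable NARX system, i.e., that the next output is a Lipschitz function of finitely many past inputs and outputs. The function is learned from noise-free data, and noise is left open. Other data-driven output-feedback designs assume uniform observability [8], [9]. Recent output-feedback MPC with a known model assumes incremental detectability [10].

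All these hypotheses say that the measured past predicts the future *whatever the input was*. This fails in simple cases. An unmeasured input gain, for example, cannot be inferred from vanishing signals, and the purpose of the controller is to make the signals vanish. Adaptive MPC [11] addresses such gains, but it uses state measurements and a known linear parametrization, and its bounds grow with the variation of the parameters.

We ask whether any hypothesis of this kind is needed. For real-analytic plants on a compact invariant set, the answer is no.

1. Along generic inputs, every such plant obeys an exact NARX equation. The equation is continuous in polar coordinates down to amplitude zero (Theorem 1).
2. Cost controllability alone makes the MPC scheme of [1] exponentially stabilizing, once lag and model are suitable and the applied input is rounded. The optimal control problem is unchanged (Theorem 2).
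3. Suitable models can be learned from independent experiments whose regressors and outputs are corrupted by noise of known distribution. Cost controllability is therefore necessary and sufficient (Theorem 3).

Stability refers to inputs and outputs, as in [1]. The hidden state need not converge, and may contain chaotically varying parameters. Our class of plants does not contain all Lipschitz NARX systems, so the main theorem of [1] is not a special case.

Several ingredients are classical. Inputs that determine the final state go back to automata theory [12]. Sontag proved their genericity for polynomial systems [13] and studied asymptotic output-feedback regulation of known nonlinear systems [14]. Our dimension count follows the idea of [15], and quantizers that scale with the signal appear in [16]. Determining the final state does not by itself give exponential stability, a linear noise gain or learnability from finite data, because the information may degenerate as the signals shrink. The new step is to extend the plant analytically to amplitude zero and to determine the final state of the extended system. This gives proportional error bounds at all amplitudes at once.

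Section II states the problem and the algorithm. Section III derives the input/output representation, and Section IV analyzes the closed loop. Section V constructs the models, Section VI gives examples, and Section VII concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $[a:b]:=\mathbb Z\cap[a,b]$, and tuples are read as stacked vectors. A *word* of length $j$ is an element of $(\mathbb R^m)^j$, and $\mathbf v\mathbf v'$ denotes concatenation. "Analytic" means real analytic.

## II. Problem formulation and MPC algorithm

The plant is
$$z(k+1)=f(z(k),u(k)),\qquad y(k)=h(z(k)).\tag{1}$$

**Standing assumption.** The maps $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ and $h:\mathbb R^n\to\mathbb R^p$ are analytic. The set $\mathbb U\subset\mathbb R^m$ is compact and convex with $0$ in its interior. The set $\Omega\subset\mathbb R^n$ is nonempty and compact, and $f(\Omega\times\mathbb U)\subseteq\Omega$.

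A *trajectory* is a solution of (1) with states in $\Omega$ and inputs in $\mathbb U$. The controller uses none of $f,h,n,\Omega$ directly. We write
$$w(k):=(u(k-1),y(k)),\qquad x_\mu(k):=(w(k-\mu+1),\dots,w(k)).$$
For the lag $\nu$ of the controller, $x(k):=x_\nu(k)$ is the *window* and $\xi(k):=(x(k),u(k))$ is the *regressor*.

The stage cost is $y^\top Qy+u^\top Ru$ with positive definite $Q,R$. After a linear change of input and output coordinates, it equals $\|w\|^2$. Let $J_N(z,\mathbf u):=\sum_{k=1}^N\|w(k)\|^2$ be the cost of (1) from $z(0)=z$ under $\mathbf u\in\mathbb U^N$. Set $V_N(z):=\min_{\mathbf u}J_N(z,\mathbf u)$ and $V_\infty:=\sup_NV_N$. The only further hypothesis on the plant is the counterpart of [1, Assumption 2].

**Assumption 1** (Cost controllability). There are $\nu_0\in\mathbb N$ and $B>0$ such that every trajectory on $[k-\nu_0:k]$ satisfies
$$V_\infty(z(k))\le B\|x_{\nu_0}(k)\|^2 .$$

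The inputs that achieve this bound may depend on $f$, $h$ and the unmeasured state.

A *model* is a continuous map $F:\mathbb R^{\nu(m+p)+m}\to\mathbb R^p$. Its predicted cost is
$$J_N^F(\hat x_0,\mathbf u):=\sum_{i=0}^{N-1}\big(\|u_i\|^2+\|\hat y_{i+1}\|^2\big),\qquad \hat y_{i+1}=F(\hat x_i,u_i),$$
where $\hat x_{i+1}$ arises from $\hat x_i$ by dropping the oldest pair and appending $(u_i,\hat y_{i+1})$.

The controller records its commands $\tilde u$ and its measurements $\tilde y$:
$$\tilde w(k)=(\tilde u(k-1),\tilde y(k))=w(k)+e(k).$$
The actuator and sensor errors $e$ are arbitrary, as long as the applied input $u(k)$ lies in $\mathbb U$. The closed loop starts from an arbitrary trajectory on $[-\nu:0]$.

> **Algorithm 1** (Input/output MPC with rounding)
>
> *Input:* horizon $N$, lag $\nu$, model $F$, resolution $\delta>0$, and offsets $\vartheta_0,\dots,\vartheta_{\nu-1}\in(0,1)^m$, continued $\nu$-periodically.
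>
> At each time $k\ge0$:
>
> (1) Form the recorded window $\tilde x(k)$.
>
> (2) Compute a global minimizer $\mathbf u^\star$ of $J_N^F(\tilde x(k),\cdot)$ over $\mathbb U^N$.
>
> (3) If $\tilde x(k)=0$, command $\tilde u(k)=0$. Otherwise, let $\Delta(k)$ be the largest integer power of $2$ not exceeding $\delta\min\{1,\|\tilde x(k)\|\}$. Command a point $\tilde u(k)$ of $\mathbb U\cap\Delta(k)(\mathbb Z^m+\vartheta_k)$ nearest to $u_0^\star$.

To see that Step (3) is well defined, let $\mathbb U$ contain the closed ball of radius $r_{\mathbb U}$ about $0$. We always take $\delta\le\bar\delta:=\min\{1,r_{\mathbb U}/\sqrt m\}$. Put $t=\sqrt m\,\Delta(k)/r_{\mathbb U}\le1$. By convexity, the ball of radius $\sqrt m\,\Delta(k)$ about $(1-t)u_0^\star$ lies in $\mathbb U$, and it contains a grid point. Hence there is $c_{\mathbb U}$, depending only on $\mathbb U$, such that the rounding satisfies
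$$\|\tilde u(k)-u_0^\star\|\le c_{\mathbb U}\,\delta\,\|\tilde x(k)\|.\tag{2}$$

## III. Input/output representation

This section uses only the standing assumption. We rely on Frisch's theorem [17]: *for a compact box $K\subset\mathbb R^d$, the ring $\mathcal O(K)$ of germs of analytic functions along $K$ is Noetherian.* Fix a compact box $K\supseteq\Omega$. We first show that the plant is linear in its recent inputs and outputs, with hidden analytic coefficients.

**Lemma 1.** There is $r\in\mathbb N$ with the following property. For each $j\ge1$, there are an open set $O_j\supseteq K$ and an analytic matrix-valued map $A_j$ on $O_j\times\mathbb R^{m(r+j)}$ such that every trajectory satisfies
$$y(k+j)=A_j\big(z(k-r),u(k-r),\dots,u(k+j-1)\big)\,\big(x_r(k),u(k),\dots,u(k+j-1)\big).\tag{3}$$
In particular, there is $L>0$ with
$$\|y(k+1)\|\le L\|(x_r(k),u(k))\|.\tag{4}$$

*Proof.* Let $h_i(z,\mathbf u)$ be the output after $i$ steps from $z$, and let $H_i(z):=h_i(z,0)$. Then
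$$h_i(z,\mathbf u)=H_i(z)+T_i(z,\mathbf u)\mathbf u,\qquad T_i(z,\mathbf u):=\int_0^1\partial_{\mathbf u}h_i(z,t\mathbf u)\,dt,\tag{5}$$
and $T_i$ is analytic. The ideals of $\mathcal O(K)$ generated by the components of $H_1,\dots,H_i$ increase with $i$, so they are constant from some index $r$ on. Thus $H_{r+j}=\sum_{i=1}^rM_{ji}H_i$ with matrices $M_{ji}$ analytic near $K$. Consequently,
$$h_{r+j}=\sum_{i=1}^rM_{ji}\,(h_i-T_i\mathbf u)+T_{r+j}\mathbf u .$$
At $z=z(k-r)$, the values $h_1,\dots,h_r$ are the outputs in $x_r(k)$. This gives (3). The bound (4) holds because $A_1$ is bounded on $\Omega\times\mathbb U^{r+1}$. ∎

We now divide all signals by an amplitude $\rho$ and include the limit $\rho=0$. Let $S_+$ be the set of triples
$$s=(\rho,z,\zeta)=\big(\rho,\;z(k-r),\;x_r(k)/\rho\big)$$
over all $\rho>0$ and all trajectories on $[k-r:k]$. Let $S$ be the closure of $S_+$. By compactness, the points of $S$ with $\rho>0$ belong to $S_+$.

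A word $\mathbf v=(v_0,\dots,v_{j-1})$ is *admissible* for $s$ if $\rho\mathbf v\in\mathbb U^j$. With $\iota(\zeta)$ denoting the input entries of $\zeta$, define the scaled output
$$\eta_j(s,\mathbf v):=A_j\big(z,\rho\,\iota(\zeta),\rho\mathbf v\big)\,(\zeta,\mathbf v).$$
If the word is longer, only its first $j$ letters are used. The map $\eta_j$ is analytic for $z\in O_j$ and all $\rho,\zeta,\mathbf v$, including $\rho=0$.

Further, define $\Phi_j(s,\mathbf v):=(\rho,z^+,\zeta^+)$. Here $z^+$ is reached from $z$ under the first $j$ letters of $\rho(\iota(\zeta),\mathbf v)$, and $\zeta^+$ consists of the last $r$ pairs of $(\zeta,(v_0,\eta_1),\dots,(v_{j-1},\eta_j))$.

For $s\in S$, admissible $\mathbf v$ of length $j$, and arbitrary $\mathbf v'$,
$$\Phi_j(s,\mathbf v)\in S,\qquad \eta_{j+i}(s,\mathbf v\mathbf v')=\eta_i(\Phi_j(s,\mathbf v),\mathbf v').\tag{6}$$
Indeed, if $s\in S_+$ and $\mathbf v'$ is also admissible, then both sides of the identity equal $y(k+j+i)/\rho$ by (3), and $\Phi_j(s,\mathbf v)\in S_+$. Analyticity extends the identity to all $\mathbf v'$. Continuity extends both statements to $\rho=0$, since every fixed word is admissible for small $\rho$.

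Finally, for $c>0$ the map $s\mapsto s^c:=(c\rho,z,\zeta/c)$ preserves $S$, and
$$\eta_j(s^c,\mathbf v/c)=\eta_j(s,\mathbf v)/c.\tag{7}$$

A *couple* $\sigma=(s,s')$ consists of two points of $S$ with the same $\rho$. We regard it as a point of $\mathbb R^{\bar n}$, where $\bar n:=1+2n+2r(m+p)$. Put $d_i(\sigma,\mathbf v):=\eta_i(s,\mathbf v)-\eta_i(s',\mathbf v)$. We say that a word $\mathbf v$ of length $j$

- *separates* $\sigma$ if $d_i(\sigma,\mathbf v)\ne0$ for some $i\le j$;
- *merges* $\sigma$ if $d_{j+i}(\sigma,\mathbf v\mathbf v')=0$ for all $i\ge1$ and all $\mathbf v'$;
- is *homing* if it separates or merges every couple for which it is admissible.

By (7), positive multiples of homing words are homing.

**Proposition 1.** There is $\tau\in\mathbb N$ such that Lebesgue-almost every word of length $\tau$ is homing.

*Proof.* We first find $q\in\mathbb N$ such that every couple satisfies
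$$d_i(\sigma,\cdot)\equiv0\ \text{ for all } i\le q\quad\Longrightarrow\quad d_i(\sigma,\cdot)\equiv0\ \text{ for all } i.\tag{8}$$
Let $\bar\rho>0$ bound $\|x_r\|$ along all trajectories. By (7), we may rescale $\sigma$ into the box
$$\mathcal K:=[0,\bar\rho]\times K^2\times[-1,1]^{2r(m+p)},$$
using $c=\bar\rho/\rho$ if $\rho>0$ and a large $c$ otherwise. The Taylor coefficients of $d_1(\sigma,\cdot),\dots,d_i(\sigma,\cdot)$ at $\mathbf v=0$ are analytic in $\sigma$ near $\mathcal K$. The ideals of $\mathcal O(\mathcal K)$ that they generate are constant from some index $i=q$ on. Each $d_i(\sigma,\cdot)$ is analytic on all of $\mathbb R^{mi}$, so it vanishes identically exactly when its Taylor coefficients do. This proves (8).

Let $\mathcal N_l$ be the set of $(\sigma,\mathbf v)$ such that $\mathbf v$ has length $lq$, is admissible for $\sigma$, and neither separates nor merges $\sigma$. We claim that $\mathcal N_l$ is covered by countably many submanifolds of $\mathbb R^{\bar n+mlq}$ of codimension $l$. This is trivial for $l=0$.

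Assume the claim for $l$, and let $(\sigma,\mathbf v\mathbf v')\in\mathcal N_{l+1}$ with $\mathbf v'$ of length $q$. Then $(\sigma,\mathbf v)\in\mathcal N_l$, so it lies in one of the covering manifolds $\mathcal M$. The word $\mathbf v$ does not merge $\sigma$. Apply (8) to the couple $(\Phi_{lq}(s,\mathbf v),\Phi_{lq}(s',\mathbf v))$ and use (6). This yields $i\in[1:q]$ and a component $g$ of $d_{lq+i}$ such that $g(\sigma,\mathbf v,\cdot)\not\equiv0$.

This analytic function vanishes at $\mathbf v'$, because $\mathbf v\mathbf v'$ does not separate $\sigma$, and its order of vanishing is finite. Hence some partial derivative $g'$ of $g$ with respect to $\mathbf v'$, possibly $g$ itself, satisfies
$$g'=0,\qquad\nabla_{\mathbf v'}g'\ne0$$
at $(\sigma,\mathbf v,\mathbf v')$. These two conditions define a hypersurface in $\mathcal M\times\mathbb R^{mq}$. There are only countably many choices of $\mathcal M$ and $g'$, which proves the claim for $l+1$.

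Take $l=\bar n+1$ and $\tau:=lq$. The covering manifolds have dimension $m\tau-1$, so their projections to $\mathbb R^{m\tau}$ are null sets. These projections contain every word of length $\tau$ that is not homing. ∎

We call the offsets $\vartheta$ *generic* if all words
$$\big(2^{a_i}(\mathsf n_i+\vartheta_{k+i})\big)_{i=0}^{\tau-1},\qquad k,a_i\in\mathbb Z,\quad \mathsf n_i\in\mathbb Z^m,\tag{9}$$
are homing. If $\nu\ge\tau$, each of these countably many words is a surjective affine function of $\vartheta$. Hence almost every $\vartheta\in(0,1)^{m\nu}$ is generic.

Let $\nu\ge r$, and write $\pi(\xi):=(\|\xi\|,\xi/\|\xi\|)$ for polar coordinates. Define
$$\Gamma:=\text{closure of }\ \big\{\big(\pi(\xi(k)),\ y(k+1)/\|\xi(k)\|\big)\big\},$$
where the set runs over all trajectories with $\xi(k)\ne0$. By (4), $\Gamma$ is compact. A point $a$ is *determined* if there is exactly one $\eta$ with $(a,\eta)\in\Gamma$, and we then write $G(a):=\eta$. By compactness,
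$$(a_l,\eta^l)\in\Gamma,\quad a_l\to a,\quad a\text{ determined}\quad\Longrightarrow\quad\eta^l\to G(a).\tag{10}$$

**Theorem 1.** Let the standing assumption hold, and let $\nu\ge r+\tau$. Let $(a,\eta)\in\Gamma$ with $a=(\rho,(\bar w_1,\dots,\bar w_\nu,\bar u))$, where $\rho=0$ is allowed. If the inputs of $\tau$ consecutive pairs among $\bar w_{r+1},\dots,\bar w_\nu$ form a homing word, then $a$ is determined. In particular,
$$y(k+1)=\|\xi(k)\|\,G(\pi(\xi(k)))$$
whenever $\xi(k)\ne0$ and $(u(k-\tau),\dots,u(k-1))$ is homing.

*Proof.* Choose trajectories whose normalized data converge to $(a,\eta)$. Along a subsequence, their states at time $k-\nu$ converge to some $z\in\Omega$. Then $s:=(\rho,z,(\bar w_1,\dots,\bar w_r))\in S$.

Let $\mathbf v$ consist of the inputs of $\bar w_{r+1},\dots,\bar w_\nu$, followed by $\bar u$. It is admissible because $\mathbb U$ is closed. By (3) and continuity, $\eta_j(s,\mathbf v)$ is the output in $\bar w_{r+j}$ for $j\le\nu-r$, and $\eta_{\nu-r+1}(s,\mathbf v)=\eta$. Any other point $(a,\eta')\in\Gamma$ yields $s'\in S$ in the same way.

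Write $\mathbf v=\mathbf v^1\mathbf v^2\mathbf v^3$, where $\mathbf v^2$ is the homing word and $\mathbf v^1$ has length $j\ge0$. The word $\mathbf v^3$ is nonempty. By (6), $\mathbf v^2$ does not separate the couple $(\Phi_j(s,\mathbf v^1),\Phi_j(s',\mathbf v^1))$. It therefore merges this couple, and $\eta=\eta'$. ∎

## IV. Stability analysis

A proportional error bound on all regressors, as in [1, Assumption 1], is in general unattainable (Section VI). We require it only near determined points. Section V shows how to meet this requirement.

**Assumption 2.** For $\varepsilon\in(0,1]$, the sets $\mathcal F^\varepsilon$ of models have the following properties.

1. There is $\bar L$ such that $\|F(\xi)\|\le\bar L\|\xi\|$ for all $\xi$, all $\varepsilon$ and all $F\in\mathcal F^\varepsilon$.
2. Let $\varepsilon_l\to0$ and $F_l\in\mathcal F^{\varepsilon_l}$. Let $\xi_l\ne0$ be regressors of trajectories with next outputs $y_l$, and let $\pi(\xi_l)$ converge to a determined point. Then
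$$\|\hat\xi_l-\xi_l\|=o(\|\xi_l\|)\quad\Longrightarrow\quad\|F_l(\hat\xi_l)-y_l\|=o(\|\xi_l\|).$$

The first estimate concerns the true plant. It is a blockwise version of a standard argument [3], [18].

**Lemma 2.** Let Assumption 1 hold, let $N>\nu_0$, and set
$$\gamma_N:=\nu_0B^2\Big(\frac B{1+B}\Big)^{\lfloor(N-1)/\nu_0\rfloor-1}.$$
Then $V_N(z(k))\le V_{N-1}(z(k))+\frac{\gamma_N}{\nu_0}\|x_{\nu_0}(k)\|^2$.

*Proof.* Continue the trajectory with a minimizer for $V_{N-1}(z(k))$. Let $I:=\lfloor(N-1)/\nu_0\rfloor$, and for $i\in[1:I]$ let $t_i$ be the cost of the last $i\nu_0$ steps. Tails of optimal trajectories are optimal, so Assumption 1 gives $t_i\le B(t_{i+1}-t_i)$ for $i<I$. Moreover, $t_I\le B\|x_{\nu_0}(k)\|^2$. Hence $t_1\le B\big(\frac B{1+B}\big)^{I-1}\|x_{\nu_0}(k)\|^2$. By Assumption 1, one more step can be appended at a cost of at most $Bt_1$. ∎

Next, we record two growth bounds for the closed loop, valid for $\nu\ge r+\tau$ and $F\in\mathcal F^\varepsilon$. Put $e(j):=0$ for $j\le-\nu$ and
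$$E(k)^2:=\sum_{j=k-2\nu+1}^{k+1}\|e(j)\|^2 .$$
Comparing the minimizer with the zero input and using Assumption 2.1 gives
$$\|\mathbf u^\star\|^2\le J_N^F(\tilde x(k),0)\le c_1^2\|\tilde x(k)\|^2.\tag{11}$$
In particular, (2) also holds when $\tilde x(k)=0$. Together, (2), (4) and (11) yield
$$\|x(j+1)\|\le c_2\big(\|x(j)\|+E(k)\big)\qquad\text{for }\max\{0,k-\tau\}\le j\le k.\tag{12}$$
The constants $c_1,c_2$ do not depend on $\delta$, $\varepsilon$ or $F$.

The optimizer is free to plan uninformative inputs, and one might fear that it exploits the resulting model errors. A lag that exceeds the horizon by $r+\tau$ prevents this, because every predicted window then still contains the last $\tau$ rounded inputs.

**Proposition 2.** Let $\nu\ge r+\tau+N$, let $\vartheta$ be generic, and let Assumption 2 hold. Fix $\delta\in(0,\bar\delta]$ and $M,\beta>0$. Then there is $\varepsilon_0\in(0,1]$ such that every closed-loop trajectory with $F\in\mathcal F^\varepsilon$, $\varepsilon\le\varepsilon_0$, has the following property. If $k\ge\tau$ and $E(k)\le\varepsilon_0\|x(k)\|$, then
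$$\big|J_N^F(\tilde x(k),\mathbf u)-J_N(z(k),\mathbf u)\big|\le\beta\|x(k)\|^2\tag{13}$$
for all $\mathbf u\in\mathbb U^N$ with $\|\mathbf u\|\le M\|x(k)\|$.

*Proof.* Suppose not. For each $l\in\mathbb N$, choose a model, a trajectory, a time $k$ and an input $\mathbf u$ that violate the claim with $\varepsilon_0=1/l$. We suppress the index $l$ except in $\rho_l:=\|x(k)\|$. The sequence $\rho_l$ is bounded, and $E(k)=o(\rho_l)$. Also $\rho_l>0$, since otherwise both costs vanish by (4) and Assumption 2.1.

*The recent inputs converge to a homing word.* Let $j\in[k-\tau:k-1]$. Iterating (12) gives $\|x(j)\|\ge c\rho_l$ for large $l$, with $c>0$ independent of $l$. Hence $\|\tilde x(j)\|\ge c\rho_l/2$, and $\Delta(j)/\rho_l$ is bounded away from zero.

The command $\tilde u(j)=\Delta(j)(\mathsf n_j+\vartheta_j)$ is an entry of $\tilde x(k)$, so its norm is at most $2\rho_l$. The finitely many offsets have positive distance from $\mathbb Z^m$. Therefore $\Delta(j)/\rho_l$ is also bounded above, and the integer vectors $\mathsf n_j$ are bounded.

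It follows that $k\bmod\nu$, the vectors $\mathsf n_{k-i}$ and the powers of two $\Delta(k-i)/\Delta(k-1)$, $i\in[1:\tau]$, take finitely many values. Pass to a subsequence on which they are constant and $\Delta(k-1)/\rho_l$ converges. Since $u(j)-\tilde u(j)=o(\rho_l)$,
$$\big(u(k-\tau),\dots,u(k-1)\big)/\rho_l\to\mathbf v,$$
where $\mathbf v$ is a positive multiple of a word (9). Thus $\mathbf v$ is nonzero and homing.

*The predictions are accurate.* Continue the true trajectory from time $k$ with the input $\mathbf u$. For $i\in[0:N-1]$, let $\xi^i$ be its regressor at time $k+i$, and let $\hat\xi^i$ be the corresponding regressor predicted from $\tilde x(k)$.

Each $\xi^i$ contains the pairs $w(k-\tau+1),\dots,w(k)$, preceded by $\nu-\tau-i\ge r$ older pairs. Since $\mathbf v\ne0$, the ratio $\|\xi^i\|/\rho_l$ is bounded away from zero. It is bounded above by (4). Along a further subsequence, each $\pi(\xi^i)$ converges, and its limit contains a positive multiple of $\mathbf v$ in the position required by Theorem 1. So all these limits are determined.

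We have $\|\hat\xi^0-\xi^0\|\le E(k)=o(\rho_l)$. If $\|\hat\xi^i-\xi^i\|=o(\rho_l)$, then by Assumption 2.2 the next output is predicted with error $o(\rho_l)$, and hence so is the next regressor. By induction, all $N$ outputs are predicted with error $o(\rho_l)$. The true outputs are $O(\rho_l)$, so the two costs differ by $o(\rho_l^2)$. This contradicts the violation of (13). ∎

We can now prove the main stability result.

**Theorem 2.** Let the standing assumption and Assumption 1 hold. Choose $N>\nu_0$ with $\gamma_N<1$, a lag $\nu\ge r+\tau+N$, generic offsets, and models satisfying Assumption 2. Let $\alpha\in(0,1-\gamma_N)$ and $\lambda:=1-\frac{\alpha}{\nu(B+1)}$.

Then there is $\delta_0>0$ such that, for every $\delta\in(0,\delta_0]$, there are $\varepsilon_0,C>0$ with the following property. For every $F\in\mathcal F^\varepsilon$ with $\varepsilon\le\varepsilon_0$, every initial trajectory and all errors $e$, Algorithm 1 ensures
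$$\|x(k)\|^2\le C\lambda^k\|x(0)\|^2+C\sum_{j=1-\nu}^k\lambda^{k-j}\|e(j)\|^2\qquad\forall\,k\ge0.\tag{14}$$
If $e=0$, then moreover
$$\alpha\sum_{k>k_0}\|w(k)\|^2\le V_\infty(z(k_0))+(1-\alpha)\|x(k_0)\|^2\qquad\forall\,k_0\ge\tau.\tag{15}$$

*Proof.* *Choice of constants.* Put $\kappa:=1-\gamma_N-\alpha\in(0,1)$. The function $\sqrt{J_N(z,\cdot)}$ is the norm of a smooth map. It therefore has a Lipschitz constant $L_N$ on $\mathbb U^N$, uniformly in $z\in\Omega$. Choose $t>0$ with
$$2\sqrt{B+1}\,L_Nt+L_N^2t^2\le\frac{\kappa}{2\nu},$$
and let $\delta_0:=\min\{\bar\delta,t/(4c_{\mathbb U})\}$. Given $\delta\le\delta_0$, take $\varepsilon_0$ from Proposition 2 with $M:=\max\{2c_1,\sqrt B\}$ and $\beta:=\kappa/(4\nu)$. Decrease it so that $\varepsilon_0\le t/2$.

*A relaxed Lyapunov inequality.* We claim that there is $c_3$ such that, for all $k\ge\tau$,
$$V_{N-1}(z(k+1))+\|w(k+1)\|^2\le V_{N-1}(z(k))+\frac{\gamma_N}{\nu_0}\|x_{\nu_0}(k)\|^2+\frac\kappa\nu\|x(k)\|^2+c_3E(k)^2.\tag{16}$$

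First let $E(k)\le\varepsilon_0\|x(k)\|$, so that $\|\tilde x(k)\|\le2\|x(k)\|$. By (11) and Assumption 1, both $\mathbf u^\star$ and any minimizer for $V_N(z(k))$ have norm at most $M\|x(k)\|$. Applying (13) to both gives
$$J_N(z(k),\mathbf u^\star)\le V_N(z(k))+\frac{\kappa}{2\nu}\|x(k)\|^2\le(B+1)\|x(k)\|^2 .$$
Let $\mathbf u'$ be $\mathbf u^\star$ with its first entry replaced by the applied input $u(k)$. By (2),
$$\|\mathbf u'-\mathbf u^\star\|\le(2c_{\mathbb U}\delta+\varepsilon_0)\|x(k)\|\le t\|x(k)\|.$$
The choice of $t$ yields
$$\|w(k+1)\|^2+V_{N-1}(z(k+1))\le J_N(z(k),\mathbf u')\le V_N(z(k))+\frac\kappa\nu\|x(k)\|^2,$$
and Lemma 2 gives (16).

Now let $E(k)>\varepsilon_0\|x(k)\|$. By Assumption 1 and (12), the left-hand side of (16) is at most
$$(B+1)\|x(k+1)\|^2\le(B+1)c_2^2(1+\varepsilon_0^{-1})^2E(k)^2 .$$
This defines $c_3$ and proves the claim.

*Stability.* We use the storage functions of [1], [4] for two window lengths. Let
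$$W_\mu(k):=\sum_{j=0}^{\mu-1}\frac{\mu-j}{\mu}\|w(k-j)\|^2,\quad\text{so that}\quad W_\mu(k+1)-W_\mu(k)=\|w(k+1)\|^2-\frac1\mu\|x_\mu(k)\|^2 .$$
Define $Y(k):=V_{N-1}(z(k))+\gamma_NW_{\nu_0}(k)+(1-\gamma_N)W_\nu(k)$. Then
$$\frac\alpha\nu\|x(k)\|^2\le Y(k)\le(B+1)\|x(k)\|^2 .$$
For $k\ge\tau$, inequality (16) gives
$$Y(k+1)\le Y(k)-\frac\alpha\nu\|x(k)\|^2+c_3E(k)^2\le\lambda Y(k)+c_3E(k)^2 .$$
Iterate this from $k=\tau$, and bound the first $\tau$ steps by (12) with $j=k$. Each error $e(j)$ enters at most $2\nu+1$ consecutive terms $E(k)$, all with $k\ge j-1$. This proves (14).

*Performance.* Let $e=0$ and $Y'(k):=V_{N-1}(z(k))+\gamma_NW_{\nu_0}(k)+\kappa W_\nu(k)$. By (16),
$$Y'(k+1)-Y'(k)\le-\alpha\|w(k+1)\|^2\qquad\text{for }k\ge\tau .$$
Summing, and using $Y'(k_0)\le V_\infty(z(k_0))+(1-\alpha)\|x(k_0)\|^2$, proves (15). ∎

Since $\gamma_N\to0$, the index $\alpha$ can be taken arbitrarily close to one. The transient length $\tau$ depends only on the plant. After $\tau$ steps, the controller thus performs almost as well as the optimal controller that knows the plant and its state. Summing (14) over $k$ also gives a finite $\ell^2$ gain from $e$ to $w$.

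## V. Kernel regression: Data-driven models

We now construct models that satisfy Assumption 2. Fix $\nu\ge r$, and suppose that the data are generated as follows.

- There are $D$ independent experiments. Each starts from an unmeasured random state, drawn from a fixed distribution with support $\Omega$.
- Each experiment applies $\nu+1$ inputs, uniformly distributed on $\mathbb U$ and independent of each other and of the initial state. It produces a regressor and a next output, $\chi_j=(\xi_j,y_j)$.
- Only $\tilde\chi_j=\chi_j+\omega_j$ is recorded. The noise vectors $\omega_j$ are i.i.d., independent of the experiments, and have a known characteristic function $\varphi$.

The noise need not be small or have moments, and it may be correlated within an experiment. We also assume that bounds $\bar L\ge L$ and $\bar R\ge\sup\|\chi\|$ are available, where the supremum is over all possible experiments.

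The first step is a minimum-distance deconvolution in the spirit of [19]. Choose points $\hat\chi_j=(\hat\xi_j,\hat y_j)$ with $\|\hat\chi_j\|\le\bar R$ that minimize
$$\int_{\|t\|\le1}\Big|\frac{\varphi(t)}D\sum_{j=1}^D\exp(\mathrm it^\top\hat\chi_j)-\frac1D\sum_{j=1}^D\exp(\mathrm it^\top\tilde\chi_j)\Big|^2dt.\tag{17}$$
Without noise, one may take $\hat\chi_j=\chi_j$.

The second step is Nadaraya–Watson regression [20] in polar coordinates. Let $\mathsf k_\varepsilon(a,a'):=\exp(-\|a-a'\|^2/\varepsilon^2)$, and let $\operatorname{sat}$ be the projection onto the ball of radius $\bar L$. Set $F_D^\varepsilon(0):=0$ and
$$F_D^\varepsilon(\xi):=\|\xi\|\;\frac{\sum_j\mathsf k_\varepsilon(\pi(\xi),\pi(\hat\xi_j))\operatorname{sat}(\hat y_j/\|\hat\xi_j\|)}{\sum_j\mathsf k_\varepsilon(\pi(\xi),\pi(\hat\xi_j))}.\tag{18}$$
The sums run over the indices with $\hat\xi_j\ne0$. If there are none, we put $F_D^\varepsilon:=0$.

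**Proposition 3.** Under the standing assumption and these conditions on the data, there are deterministic sets $\mathcal F^\varepsilon$ satisfying Assumption 2 with the following property. Almost surely, for each $\varepsilon\in(0,1]$, we have $F_D^\varepsilon\in\mathcal F^\varepsilon$ for all sufficiently large $D$.

*Proof.* Let $\mathbb P$ be the law of $\chi=(\xi,y)$, and note that $\mathbb P(\xi=0)=0$. Define
$$G^\varepsilon(a):=\frac{\int\mathsf k_\varepsilon(a,\pi(\xi))\,(y/\|\xi\|)\,d\mathbb P}{\int\mathsf k_\varepsilon(a,\pi(\xi))\,d\mathbb P}.$$
Let $\mathcal F^\varepsilon$ consist of all continuous $F$ that satisfy $\|F(\xi)\|\le\bar L\|\xi\|$ everywhere and
$$\big\|F(\xi)-\|\xi\|\,G^\varepsilon(\pi(\xi))\big\|\le\varepsilon\|\xi\|\qquad\text{for }0<\|\xi\|\le2\bar R.\tag{19}$$

*Assumption 2 holds.* Part 1 holds by definition. For part 2, let $a$ be determined, $a_l\to a$ and $\varepsilon_l\to0$. For $t>0$, the event $\|\pi(\xi)-a\|<t$ corresponds to a nonempty relatively open subset of $\Omega\times\mathbb U^{\nu+1}$. It therefore has probability $p_t>0$.

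Once $\|a_l-a\|\le t$, the samples with $\|\pi(\xi)-a\|>4t$ receive in $G^{\varepsilon_l}(a_l)$ a total weight of at most
$$\frac{\exp(-9t^2/\varepsilon_l^2)}{p_t\exp(-4t^2/\varepsilon_l^2)}\to0 .$$
On the other samples, $y/\|\xi\|$ is uniformly close to $G(a)$ for small $t$, by (10). Since $\|y\|/\|\xi\|\le L$, it follows that $G^{\varepsilon_l}(a_l)\to G(a)$.

In the situation of Assumption 2.2, with $\pi(\xi_l)\to a$, we also have $\pi(\hat\xi_l)\to a$ and $\|\hat\xi_l\|/\|\xi_l\|\to1$. By (19), $F_l(\hat\xi_l)/\|\xi_l\|\to G(a)$. By (10), $y_l/\|\xi_l\|\to G(a)$. This proves part 2.

*The deconvolution is consistent.* Almost surely, the empirical laws of the $\chi_j$ and of the $\tilde\chi_j$ converge weakly to their true laws. We argue on this event. By dominated convergence, the value of (17) at $\hat\chi_j=\chi_j$ tends to zero. Hence so does its minimum.

The empirical laws $\hat{\mathbb P}_D$ of the $\hat\chi_j$ are supported in a fixed compact ball. Let $\mathbb P'$ be a weak limit point. Then the characteristic functions satisfy $\varphi\,\varphi_{\mathbb P'}=\varphi\,\varphi_{\mathbb P}$ on the unit ball. Since $\varphi(0)=1$, we get $\varphi_{\mathbb P'}=\varphi_{\mathbb P}$ near zero. Both laws have compact support, so both functions are analytic, and they agree everywhere. Thus $\hat{\mathbb P}_D\to\mathbb P$ weakly.

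*The regression converges.* Fix $\varepsilon$. Divide the numerator and denominator of the quotient in (18) by $D$, and regard them as functions of $a=\pi(\xi)$. They are $\hat{\mathbb P}_D$-integrals of bounded functions that are continuous $\mathbb P$-almost everywhere. They therefore converge pointwise to the numerator and denominator of $G^\varepsilon$, the saturation being inactive by (4).

These functions are Lipschitz in $a$ uniformly in $D$, and the limiting denominator is positive. Hence the quotient converges uniformly on compact sets, and (19) holds for large $D$. Continuity and the growth bound are clear from (18). ∎

Combining the results gives the characterization.

**Theorem 3.** Under the standing assumption, and with data as above, the following statements are equivalent.

(a) The plant is cost controllable (Assumption 1).

(b) There are $\nu$, $C$, $\lambda\in(0,1)$ and a causal output feedback with values in $\mathbb U$ such that, for $e=0$, every initial trajectory on $[-\nu:0]$ leads to $\|x(k)\|^2\le C\lambda^k\|x(0)\|^2$ for all $k\ge0$.

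(c) There are $N,\nu,\vartheta,\delta,\varepsilon,C$ and $\lambda\in(0,1)$ such that, almost surely, Algorithm 1 with the model $F_D^\varepsilon$ satisfies (14) for all sufficiently large $D$.

If these statements hold, the parameters in (c) can be chosen as in Theorem 2, and (15) holds as well.

*Proof.* Theorem 2 and Proposition 3 show that (a) implies (c) and the last sentence. Statement (c) implies (b). If (b) holds, then $V_\infty(z(0))\le\sum_{k\ge1}\|x(k)\|^2\le\frac{C}{1-\lambda}\|x(0)\|^2$. This is (a) with $\nu_0=\nu$. ∎

Noise in the training data leaves no residual error in (14). It affects only the number of experiments needed.

## VI. Examples

Our first example is a plant whose input gain is hidden and chaotic:
$$y(k+1)=\tanh\big(2y(k)+b(\theta(k))\,u(k)\big),\qquad\theta(k+1)=\theta(k)^2-6.\tag{20}$$
Let $\mathbb U=[-2,2]$ and $\Omega=[-1,1]\times\Lambda$, where $\Lambda$ is the compact set of all $\theta$ whose orbit stays in $[-3,3]$. The set $\Lambda$ lies in the union of the two intervals $\pm[\sqrt3,3]$, each of which is mapped onto $[-3,3]$. Hence *every* sequence of signs is realized by an orbit in $\Lambda$. The fixed points are $3$ and $-2$.

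Suppose $|b|\ge1$ on $\Lambda$. The input $u=-2y/b(\theta)\in\mathbb U$, followed by zeros, has cost at most $4y^2$. So Assumption 1 holds with $\nu_0=1$ and $B=4$.

**An analytic gain.** Let $b(\theta)=\theta$. Then $\gamma_N=16(4/5)^{N-2}$, and Theorems 2 and 3 apply for every $N\ge15$. Algorithm 1 is exponentially stabilizing, although the control direction follows an arbitrary unmeasured sign pattern. Two observations show that this plant is beyond the hypotheses of [1], [8]–[10] and beyond smooth time-invariant feedback.

First, the equilibria $(0,3)$ and $(0,-2)$ both produce zero windows of any length, so the plant is neither uniformly observable nor detectable. The next input $u$ yields $\tanh(3u)$ from the one and $\tanh(-2u)$ from the other. Letting $u\to0$ shows that every model $F$, of every lag, satisfies
$$\sup\frac{\|F(\xi(k))-y(k+1)\|}{\|\xi(k)\|}\ge\frac52 .$$

Second, consider any finite-dimensional time-invariant dynamic output feedback that vanishes and is differentiable at the origin. It cannot be locally exponentially stabilizing for both $\theta\equiv3$ and $\theta\equiv-2$. Indeed, the linearized closed-loop matrix $M_\theta$ would be Schur in both cases, so $\det(2I-M_\theta)>0$. But the first row of $2I-M_\theta$ is $\theta$ times a fixed row, and the other rows do not depend on $\theta$. The two determinants therefore cannot both be positive.

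**A smooth gain.** Now let $b\in C^\infty$ with $b(\theta)=\operatorname{sign}\theta$ for $|\theta|\ge1$. Assumption 1 still holds. Take any deterministic causal output feedback and a positive initial output, and generate the signals recursively by
$$y(k+1)=\tanh(2y(k)+|u(k)|).$$
Choose an orbit in $\Lambda$ with $\theta(k)u(k)\ge0$ for all $k$. Together with this orbit, the signals form a closed-loop trajectory of (20). Since $y(k+1)\ge\tanh(2y(k))$, the output does not tend to zero. Thus the implication (a) ⇒ (b) of Theorem 3 is false for $C^\infty$ plants.

Finally, Assumption 1 also covers the classical setting, with no condition on observability under nonzero inputs.

**Proposition 4.** Let the standing assumption hold with $0\in\Omega$, $f(0,0)=0$ and $h(0)=0$. Suppose that

- the linearization at the origin is stabilizable and detectable;
- every state in $\Omega$ can be steered asymptotically to the origin with inputs in $\mathbb U$;
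- every trajectory with zero input and zero output tends to the origin.

Then Assumption 1 holds.

*Proof.* Let $H_0:=h$ and $H:=(H_0,\dots,H_r)$. By (3), $\|H(z(k))\|\le c\|x_r(k)\|$. By the proof of Lemma 1, $\|H_j\|\le c_j\|H\|$ on $\Omega$ for each $j$. By compactness, it suffices to prove a bound $V_\infty\le c\|H\|^2$ near each point of $\Omega$.

*Near the origin.* Close the loop with a strictly proper linear controller that stabilizes the linearization. This gives an analytic map $\Psi$ of the joint state with $D\Psi(0)$ Schur. Let $g$ be the analytic map from the joint state to $(u,y)$.

In the Noetherian local ring of analytic germs at $0$, with maximal ideal $\mathfrak m$, let $\mathcal J\subseteq\mathfrak m$ be generated by the components of all $g\circ\Psi^k$, $k\ge0$. Let $\phi$ be a vector of minimal generators of $\mathcal J$. (If $\mathcal J=0$, then $V_\infty=0$ near the origin.) Composition with $\Psi$ preserves $\mathcal J$, so $\phi\circ\Psi=P\phi$ for an analytic matrix $P$. The matrix $P(0)^\top$ represents this composition on $\mathcal J/\mathfrak m\mathcal J$.

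By the Artin–Rees lemma [21, Ch. 10], $\mathcal J\cap\mathfrak m^s\subseteq\mathfrak m\mathcal J$ for some $s$. So $\mathcal J/\mathfrak m\mathcal J$ is a quotient of an invariant subspace of $\mathfrak m/\mathfrak m^s$. On the latter space, the eigenvalues of composition with $\Psi$ are nonempty products of eigenvalues of $D\Psi(0)$. Hence $P(0)$ is Schur. Orbits of $\Psi$ that start near the origin stay near it, so there is $\lambda_0<1$ such that, on a neighborhood of the origin,
$$\|g\circ\Psi^k\|\le c\|\phi\circ\Psi^k\|\le c'\lambda_0^k\|\phi\|\qquad\forall\,k\ge0 .$$

Initialize the controller at zero. Induction on $k$ with (5) gives $\|g(\Psi^k(z,0))\|\le c_k'\|H(z)\|$. Each component of $\phi$ is a combination of components of finitely many $g\circ\Psi^k$, so $\|\phi(z,0)\|\le c\|H(z)\|$. For small $z$ the inputs lie in $\mathbb U$. Therefore $V_\infty\le c\|H\|^2$ on a relatively open neighborhood $\Omega_0$ of $0$ in $\Omega$.

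*Near another point $z_0$.* If $H(z_0)\ne0$, some finite input sequence steers a neighborhood of $z_0$ into $\Omega_0$. Near $z_0$, the function $V_\infty$ is then bounded, while $\|H\|$ is bounded away from zero.

If $H(z_0)=0$, the zero input produces zero output from $z_0$. It therefore steers a neighborhood of $z_0$ into $\Omega_0$ in some number $T$ of steps. On this neighborhood, $V_\infty\le c\sum_{j=0}^{T+r}\|H_j\|^2\le c'\|H\|^2$. ∎

## VII. Conclusions

For analytic plants on a compact invariant set, cost controllability is necessary and sufficient for exponential stabilization of the inputs and outputs by output feedback. Input/output MPC achieves this with a model learned from noisy experiments, once the lag is long enough and the input is rounded to a fine generic grid. The equivalence fails for smooth plants.

The horizon condition is explicit. The lag, resolution, kernel width and sample size come from Noetherianity and compactness, and we give no bounds for them. Quantifying them, for instance for polynomial plants of given degree, remains open. So do output constraints and training noise of unknown distribution.
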